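\documentclass[journal,draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\Cs}{\mathcal{C}_{s}}

\begin{document}

\title{Secrecy Capacity Regions of Three-Receiver and Symmetric Broadcast Erasure Channels with Feedback and Mutual Secrecy Requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the broadcast channel with mutual secrecy requirement, every receiver is a wiretapper of the other receivers' messages. Feedback can supply both secret keys and cooperative retransmissions, and this paper finds an optimal way to combine them for two classes of $K$-receiver erasure channels. We assume independent uniform messages, publicly known erasure patterns, and that each receiver is with positive probability the only one to get a packet. An inner bound and an outer bound on the secrecy capacity region are given for every $K$ and every such erasure law. They coincide for three receivers with unequal and correlated erasures, when each receiver must learn nothing about the pair of other messages. They also coincide for any number of receivers with exchangeable erasures, when any $\ell$ messages must be jointly secret from any $t$ other receivers. The earlier capacity theorem for this channel covers $t=K-1$, where for independent erasures of probability $\delta$ the sum capacity decays exponentially in $K$. For the same erasures and fixed $t$, we show that protecting each message costs no sum rate once $K\geq t+1/(\delta^{t}(1-\delta))$, and that protecting all other messages jointly leaves a sum capacity tending to $\delta^{t}$.
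\end{abstract}

\section{Introduction}\label{secI}

The information-theoretic study of secure transmission began with the wiretap channel of Wyner \cite{Wy} and of Csisz\'ar and K\"orner \cite{CK}. In a down-link, the most immediate wiretappers are the other users. This leads to the broadcast channel with mutual secrecy requirement (BC-MSR), for which bounds without feedback were obtained in \cite{LMSY,XCC}.

Feedback has two known uses in this setting. Ahlswede and Cai \cite{AC} extracted a key from the fed-back output of one block and used it for encryption in the next; see also \cite{AFJK,BPS}. Dueck \cite{Du}, and later Shayevitz and Wigger \cite{SW}, used feedback to form cooperative transmissions that help several receivers at once. Dai, Yu and Ma \cite{DYM} proposed combining the two uses for the two-receiver BC-MSR, and left a gap between their inner and outer bounds. The two uses interact: a cooperative transmission tells each receiver more about what the others have received, and this is the material from which the keys are made.

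The interaction can be studied exactly on the broadcast erasure channel. Without secrecy, its feedback capacity region is known for three receivers and for symmetric channels \cite{Wang,GGT}. The work closest to ours is that of Czap, Prabhakaran, Fragouli and Diggavi \cite{CPFD}. For independent erasures, they determined the secrecy capacity region in these cases when each message is hidden from \emph{all the other receivers together}. Their scheme has a key generation phase followed by an encrypted transmission phase. A related two-receiver result for multi-antenna channels is given in \cite{YKPS}.

With two receivers, the requirement of \cite{CPFD} is mutual secrecy. With $K$ receivers it is much stronger. Only a packet erased at $K-1$ receivers can contribute to a key, so for identical independent erasures the sum capacity vanishes exponentially in $K$. To our knowledge, the capacity region against receivers that act alone, or in small coalitions, has not been determined for any $K\geq3$. This is the problem treated here, for independent uniform messages, public erasure patterns, and the non-degeneracy condition (\ref{nondeg}). We require any $\ell$ messages to be jointly secret from any $t$ other receivers, and obtain the following results.
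\begin{itemize}
\item An inner bound and an outer bound, both linear programs, hold for every $K$ and every joint erasure law (Theorems \ref{Tin} and \ref{Tout}).
\item The bounds give the secrecy capacity region for three receivers with an arbitrary erasure law when $(t,\ell)=(1,2)$ (Theorem \ref{T3}).
\item They give the secrecy capacity region for all $K$, $t$ and $\ell$ when the erasures are exchangeable (Theorem \ref{Tsym}).
\item For an arbitrary erasure law, an explicit sufficient condition shows that a rate tuple achievable without secrecy is also achievable with it (Theorem \ref{Tfree}).
\end{itemize}
What is new beyond \cite{CPFD} is that the traffic of a third receiver creates key between the transmitter and one receiver, secret from another. Our scheme therefore extracts keys from all outputs, including those of the cooperative transmissions. At some rates it needs no key generation slots. At others it serves one receiver alone for longer than reliability requires, to supply keys for the rest.

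Several ingredients come from earlier work. The chaining of keys follows \cite{AC}. Labelling packets by the receivers that can use them follows \cite{Wang,GGT}. The cut analysis follows that of erasure networks \cite{Dana}, and cuts in networks of queues were used for two receivers in \cite{HS}. The converse extends the entropy balance of \cite{CPFD}. The idea that one message can protect another is familiar from individual secrecy without feedback \cite{CKS}. The proofs do not rely on the bounds stated in \cite{DYM}.

Section \ref{secII} collects the preliminaries, and Section \ref{secIII} states the model and the results. Section \ref{secIV} proves the inner bound, and Section \ref{secV} proves the capacity theorems. Examples appear in Section \ref{secVI}, and Section \ref{secVII} concludes. The outer bound is proved in the Appendix.

\section{Preliminaries}\label{secII}

\subsection{Notations and Basic Lemmas}

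\emph{Notations}: Fix a prime power $q$. Logarithms, entropies and rates are to base $q$. Write $[K]=\{1,\ldots,K\}$ and $[y]^{+}=\max\{y,0\}$. For $S\subseteq[K]$, $W_{S}=(W_{k})_{k\in S}$ and $R(S)=\sum_{k\in S}R_{k}$, and similarly for other variables and rates. A superscript $N$ denotes a sequence of length $N$.

Let $G$ be a random subset of $[K]$, the set of receivers that get a packet. Throughout the paper we assume
\begin{equation}\label{nondeg}
p_{k}=Pr\{G=\{k\}\}>0,\qquad k\in[K].
\end{equation}
This holds, for example, for independent erasures with probabilities in $(0,1)$. Define
\[
f(S)=Pr\{G\cap S\neq\emptyset\}.
\]
The function $f$ is submodular, and $f(S\cup\{k\})-f(S)\geq p_{k}$ for $k\notin S$. A \emph{down-set on} $Q\subseteq[K]$ is a nonempty family $\cD$ of subsets of $Q$ that is closed under taking subsets. Put
\[
e_{\cD}(T)=Pr\{T\cup G\notin\cD\}.
\]

\begin{lemma}\label{Lchain}
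Let $G_{1},G_{2},\ldots$ be independent copies of $G$, let $U_{0}=\emptyset$, and let $U_{n}=G_{1}\cup\cdots\cup G_{n}$. For $T\neq[K]$ define $c_{T}=\sum_{n\geq0}Pr\{U_{n}=T\}$. If $S\neq\emptyset$ and $\cD$ is a down-set with $[K]\notin\cD$, then
\begin{equation}\label{cT}
\sum_{T:\,T\cap S=\emptyset}c_{T}=\frac{1}{f(S)},\qquad \sum_{T\in\cD}c_{T}\,e_{\cD}(T)=1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first sum is $\sum_{n\geq0}(1-f(S))^{n}$. The second is the expected number of steps at which $U_{n}$ leaves $\cD$. The sequence starts in $\cD$ and increases to $[K]$ almost surely, so it leaves exactly once.
\end{IEEEproof}

The next lemma is a standard form of distributed privacy amplification \cite{YAG}. We include a proof by the method of \cite{Hay}.

\begin{lemma}\label{Lhash}
Let $(A_{D}^{L},Z^{L})$ consist of $L$ independent copies of finite random variables $((A_{k})_{k\in D},Z)$. Let $J_{k}=g_{k}(A_{k}^{L})$, where the $g_{k}$ are independent uniformly random functions into $\Fq^{m_{k}}$ and $m_{k}=\lfloor L\rho_{k}\rfloor$. If $\rho(Q)<H(A_{Q}|Z)$ for every nonempty $Q\subseteq D$, then the average over the $g_{k}$ of $m(D)-H(J_{D}|Z^{L})$ tends to zero as $L\to\infty$.
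\end{lemma}
\begin{IEEEproof}
The quantity equals $\mathbb{E}\log(q^{m(D)}P(J_{D}|Z^{L}))$. Two tuples of sequences that agree exactly in the components $Q$ have the same hash with probability $q^{m(Q)-m(D)}$. By Jensen's inequality, the average is at most
\[
\mathbb{E}\log\Big(1+\sum_{Q\neq\emptyset}q^{m(Q)}P(A_{Q}^{L}|Z^{L})\Big)
\leq\frac{1}{s\ln q}\sum_{Q\neq\emptyset}\Big(q^{s\rho(Q)}\,\mathbb{E}\,P(A_{Q}|Z)^{s}\Big)^{L}
\]
for $0<s\leq1$. Each base on the right equals $1$ at $s=0$ and has derivative $(\rho(Q)-H(A_{Q}|Z))\ln q<0$ there. A small $s$ makes every base less than $1$.
\end{IEEEproof}

\subsection{Known Results for the Broadcast Erasure Channel with Feedback}

Suppose the erasures are independent, and either $K\leq3$ or all erasure probabilities are equal. Without secrecy, the capacity region \cite{Wang,GGT} is given by
\begin{equation}\label{perm}
\Lambda(R)=\max_{\pi}\sum_{j=1}^{K}\frac{R_{\pi(j)}}{f(\{\pi(1),\ldots,\pi(j)\})}\leq1,
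\end{equation}
where $\pi$ ranges over permutations. If every message is hidden from the coalition of all other receivers, the region \cite[Theorem 3]{CPFD} is given by
\begin{equation}\label{czap}
\Lambda(R)+\max_{k}\frac{R_{k}\,f([K]\setminus\{k\})}{p_{k}\,f([K])}\leq1.
\end{equation}
The second term is the length of the key generation phase. These results are quoted only for comparison.

\section{Problem Formulation and Main Results}\label{secIII}

In slot $i$ the transmitter sends a packet $X_{i}\in\Fq$. The sets $G_{1},\ldots,G_{N}$ are independent copies of $G$, independent of the messages and of the transmitter's private randomness $\Theta$. Receiver $k$ observes
\[
Y_{k,i}=(G_{i},V_{k,i}),\qquad
V_{k,i}=\begin{cases}X_{i},&k\in G_{i},\\ \bot,&k\notin G_{i}.\end{cases}
\]
All outputs are fed back noiselessly, which amounts to giving the transmitter the past erasure patterns. The messages $W_{k}\in\Fq^{n_{k}}$ are independent and uniform, $X_{i}$ is a function of $(W_{[K]},\Theta,G^{i-1})$, and Receiver $k$ estimates $W_{k}$ from $Y_{k}^{N}$.

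Fix $1\leq t\leq K-1$ and $1\leq\ell\leq K-t$. A \emph{protected pair} $(S,D)$ consists of disjoint subsets of $[K]$ with $|S|=t$ and $1\leq|D|\leq\ell$. A nonnegative tuple $R=(R_{1},\ldots,R_{K})$ is achievable if for every $\epsilon>0$ there is a code with
\begin{align}
&n_{k}\geq N(R_{k}-\epsilon)\ \text{ for all }k,\qquad Pr\{\hat{W}_{k}\neq W_{k}\text{ for some }k\}\leq\epsilon,\label{rel}\\
&I(W_{D};Y_{S}^{N})\leq N\epsilon\ \text{ for every protected pair }(S,D).\label{sec}
\end{align}
The secrecy capacity region $\Cs(t,\ell)$ is the set of achievable tuples. We speak of \emph{individual secrecy} when $\ell=1$ and of \emph{joint secrecy} when $\ell=K-t$. All our achievability proofs give the stronger bound $I(W_{D};Y_{S}^{N})\leq\epsilon$.

We begin with the inner bound. For a probability distribution $x=(x_{T})_{T\subseteq[K]}$, let
\begin{equation}\label{ax}
a_{x}(S)=\sum_{T:\,T\cap S=\emptyset}x_{T}.
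\end{equation}

\begin{theorem}\label{Tin}
A nonnegative tuple $R$ belongs to $\Cs(t,\ell)$ if some distribution $x$ satisfies the following conditions. For every $k$ and every down-set $\cD$ on $[K]\setminus\{k\}$,
\begin{equation}\label{I1}
\sum_{T\in\cD}x_{T\cup\{k\}}\,e_{\cD}(T)\geq R_{k}.
\end{equation}
For every protected pair $(S,D)$, with $A=S\cup D$, and every down-set $\cD$ on $[K]\setminus A$,
\begin{equation}\label{I2}
\sum_{k\notin A:\,\{k\}\notin\cD}R_{k}+\sum_{T\in\cD}x_{T}\,e_{\cD}(T)\geq f(S)\,a_{x}(S).
\end{equation}
\end{theorem}
\begin{IEEEproof}
A fraction $x_{T}$ of the slots carries cooperative packets for the receivers in $T$, and a fraction $x_{\emptyset}$ carries random packets. Condition (\ref{I1}) lets each receiver decode. Condition (\ref{I2}) ensures that the outputs of one block contain enough key to encrypt the next. See Section \ref{secIV}.
\end{IEEEproof}

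The outer bound is as follows.

\begin{theorem}\label{Tout}
If $R\in\Cs(t,\ell)$, there is a function $a$ from the subsets of $[K]$ to $[0,1]$ such that
\begin{align}
f(S\cup\{k\})\,\big(a(S)-a(S\cup\{k\})\big)&\geq R_{k}&&\text{for all $S$ and all }k\notin S,\label{O1}\\
f(S\cup D)\,a(S\cup D)&\geq f(S)\,a(S)&&\text{for every protected pair }(S,D).\label{O2}
\end{align}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}\label{Rprin}
For $a=a_{x}$, (\ref{O1}) is the case of (\ref{I1}) in which $\cD$ consists of all subsets of $[K]\setminus(S\cup\{k\})$. Likewise, (\ref{O2}) is the case of (\ref{I2}) in which $\cD$ consists of all subsets of $[K]\setminus A$. To close the gap, one must find a solution of the form (\ref{ax}) with $x\geq0$ and check the remaining down-sets.
\end{remark}

The first capacity theorem concerns three receivers. Write $f_{i}$, $f_{ij}$ and $f_{123}$ for the values of $f$. For each ordering $(i,j,k)$ of $\{1,2,3\}$, define
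\begin{equation}\label{beta}
\beta_{ij}=\frac{f_{i}R_{j}}{f_{ij}-f_{i}},\qquad
\beta'_{ij}=\frac{f_{i}}{f_{123}-f_{i}}\Big(\frac{f_{123}}{f_{ij}}R_{j}+R_{k}\Big),
\end{equation}
and let $\beta$ be the largest of these twelve numbers.

\begin{theorem}\label{T3}
Let $K=3$, and let $G$ have any law satisfying (\ref{nondeg}). Then $\Cs(1,2)$ is the set of nonnegative $R$ such that, for every ordering $(i,j,k)$,
\begin{equation}\label{C3}
\frac{R_{i}}{f_{i}}+\frac{R_{j}}{f_{ij}}+\max\Big\{\frac{\beta_{ij}}{f_{ij}},\ \frac{\beta_{ji}}{f_{ij}},\ \frac{R_{k}+\beta}{f_{123}}\Big\}\leq1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section \ref{secV-A}.
\end{IEEEproof}

Next, call the channel \emph{symmetric} if the law of $G$ is invariant under permutations of $[K]$. The erasures need not be independent. In this case write $\phi_{m}=f(S)$ for $|S|=m$.

\begin{theorem}\label{Tsym}
Consider a symmetric channel satisfying (\ref{nondeg}), with any $K$, $t$ and $\ell$. Number the receivers so that $R_{1}\geq\cdots\geq R_{K}\geq0$. Then $R\in\Cs(t,\ell)$ if and only if
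\begin{align}
&\sum_{j=1}^{K}\frac{R_{j}}{\phi_{j}}\leq1,\label{Sa}\\
&\sum_{j=1}^{m}\frac{R_{j}}{\phi_{j}}+\frac{\phi_{t}}{\phi_{m}-\phi_{t}}\sum_{j=1}^{m-t}\frac{R_{j}}{\phi_{t+j}}\leq1,\qquad m=t+1,\ldots,t+\ell.\label{Sb}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section \ref{secV-B}.
\end{IEEEproof}

\begin{remark}
Inequality (\ref{Sa}) is (\ref{perm}), and for $t=K-1$ the theorem reduces to (\ref{czap}). The secrecy constraints (\ref{Sb}) involve only the $t+\ell$ largest rates. When $t+\ell<K$, the time they reserve for making keys can also carry the messages of the remaining receivers.
\end{remark}

The last result does not require knowing the capacity region without secrecy.

\begin{theorem}\label{Tfree}
Let $K$ and the law of $G$ be arbitrary subject to (\ref{nondeg}). Suppose that $R$ is achievable under (\ref{rel}) alone, and that every protected pair satisfies
\begin{equation}\label{free}
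f(S\cup D)\sum_{k\notin S\cup D}R_{k}\geq f(S)\,f([K]).
\end{equation}
Then $R\in\Cs(t,\ell)$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{secV-C}.
\end{IEEEproof}

\section{Proof of Theorem \ref{Tin}}\label{secIV}

We first show how to make a reliable code secure when its outputs contain enough key. We then construct such a code.

\subsection{Key Generation and Encryption}

\begin{lemma}\label{Lkey}
Suppose that for every $\epsilon>0$ there is a code satisfying (\ref{rel}) and
\begin{equation}\label{keycond}
H(Y_{D}^{N}|Y_{S}^{N})\geq N(R(D)-\epsilon)\quad\text{for every protected pair }(S,D).
\end{equation}
Then $R\in\Cs(t,\ell)$, and the unnormalized leakage can be made arbitrarily small.
\end{lemma}
\begin{IEEEproof}
Fix such a code and call it the inner code. Denote its uniform messages by $C_{k}$, and let $E=(\hat{C}_{k}-C_{k})_{k\in[K]}$. The transmitter knows $E$ through the feedback. Reliability forces $n_{k}=O(N)$, so Fano's inequality gives $H(E)\leq N\eta$, where $\eta\to0$ as $\epsilon\to0$. Put $r_{k}=[R_{k}-2\epsilon-\eta]^{+}$. Receivers with $r_{k}=0$ get no confidential message, and we delete them from the sets $D$. For every protected pair that remains,
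\begin{equation}\label{keyrate}
Nr(D)<H(Y_{D}^{N}|Y_{S}^{N},E).
\end{equation}

A block consists of $L$ independent uses of the inner code with uniform messages. For a coalition $S$, let $Z$ be the $L$ copies of $(Y_{S}^{N},E)$ in a block. Let the key $J_{k}$ be a hash of length $m_{k}=\lfloor LNr_{k}\rfloor$ of all outputs of Receiver $k$ in the block. It is known to Receiver $k$ and to the transmitter. By (\ref{keyrate}) and Lemma \ref{Lhash}, summed over the finitely many protected pairs, one choice of hash functions gives
\begin{equation}\label{goodkey}
H(J_{D}|Z)\geq m(D)-\zeta_{L}\quad\text{for all protected pairs},\qquad\zeta_{L}\to0.
\end{equation}

\emph{Encoding procedure}: Transmission takes $M$ blocks. In block $1$ all inner messages are drawn uniformly. In block $b\geq2$, the first $m_{k}$ inner message symbols for Receiver $k$ are $W_{k,b}+J_{k,b-1}$, where $W_{k,b}\in\Fq^{m_{k}}$ is a part of the confidential message. The other symbols are drawn uniformly. Since the $W_{k,b}$ are independent and uniform, the inner messages of block $b$ are uniform and independent of the earlier blocks. Hence the tuples $\Xi_{b}$, consisting of the inner messages and the outputs of block $b$, are independent and identically distributed.

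At the end, the transmitter sends the $ML$ independent copies of $E$ to each receiver in turn, using an ordinary source code and channel code. This takes at most $\kappa MLN(\eta+\epsilon)$ slots, where $\kappa$ depends only on the channel. It fails with probability tending to zero as $L\to\infty$.

\emph{Decoding procedure}: Receiver $k$ corrects its inner decisions with $E$ and subtracts its keys.

\emph{Equivocation analysis}: The final transmission depends on the earlier variables only through the copies of $E$. It is therefore enough to give the coalition $Z_{1},\ldots,Z_{M}$. The messages $W_{D,b+1},\ldots,W_{D,M}$ are functions of $\Xi_{b},\ldots,\Xi_{M}$. Given $\Xi_{b}$, the variables $W_{D,b}$ and $J_{D,b-1}$ determine each other. The chain rule in reverse order gives
\begin{align*}
H(W_{D,2},\ldots,W_{D,M}|Z_{1},\ldots,Z_{M})
&\geq\sum_{b=2}^{M}H(W_{D,b}|Z_{1},\ldots,Z_{b-1},\Xi_{b},\ldots,\Xi_{M})\\
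&=\sum_{b=2}^{M}H(J_{D,b-1}|Z_{b-1}).
\end{align*}
By (\ref{goodkey}), the leakage is at most $M\zeta_{L}$. Letting $L\to\infty$, then $M\to\infty$, and then $\epsilon\to0$ proves the lemma.
\end{IEEEproof}

For any code and any nonempty $S$, define
\[
B_{N}(S)=\frac{1}{N}H(V_{S}^{N}|W_{S},G^{N}).
\]
This measures the interference observed by $S$. For $A=S\cup D$ we have $H(Y_{D}^{N}|Y_{S}^{N})=H(V_{A}^{N}|G^{N})-H(V_{S}^{N}|G^{N})$. The second entropy is at most $n(S)+NB_{N}(S)$. If the error probability tends to zero, Fano's inequality shows that the first is at least $n(A)+NB_{N}(A)-o(N)$. Thus
\begin{equation}\label{balance}
\frac{1}{N}H(Y_{D}^{N}|Y_{S}^{N})\geq\frac{n(D)}{N}+B_{N}(A)-B_{N}(S)-o(1).
\end{equation}
It remains to build reliable codes with $B_{N}(A)\geq B_{N}(S)$, up to an arbitrarily small term.

\subsection{The Inner Code}

\emph{Code-book generation}: Fix $\epsilon>0$ and let $n_{k}=\lfloor N[R_{k}-\epsilon]^{+}\rfloor$. An \emph{item} is a message symbol or one of the packets $X_{1},\ldots,X_{N}$. Draw sets $T_{1},\ldots,T_{N}$ independently from $x$. For each slot and each item, draw an independent uniform coefficient in $\Fq$. These choices are public.

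\emph{Encoding procedure}: Each symbol of $W_{k}$ has the label $\{k\}$. After slot $i$, the packet $X_{i}$ gets the label $T_{i}\cup G_{i}$. If $T_{i}=\emptyset$, then $X_{i}$ is a fresh uniform symbol, private to the transmitter. Otherwise $X_{i}$ is the linear combination, with the coefficients of slot $i$, of all existing items whose label contains $T_{i}$.

By induction on $i$, the code has the following property.
\begin{quote}
(P) Given $G^{i}$, every item that exists after slot $i$ and whose label contains $k$ is a known linear function of $W_{k}$ and the packets that Receiver $k$ has received so far.
\end{quote}
Indeed, if the label of $X_{i}$ contains $k$, then either Receiver $k$ received it or it is a combination of earlier such items. If $T_{i}$ meets $S$, then $X_{i}$ is thus determined by $(W_{S},V_{S}^{i-1},G^{i-1})$. For a fixed code this gives
\begin{equation}\label{upper}
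NB_{N}(S)\leq f(S)\,|\{i:T_{i}\cap S=\emptyset\}|.
\end{equation}

Call $(T^{N},G^{N})$ \emph{typical} if, in every interval of slots, the number of occurrences of each value of $(T_{i},G_{i})$ is within $N^{2/3}$ of its mean. By Hoeffding's inequality and the union bound, this has probability tending to one. In the next two steps we fix a typical pair. The $o(N)$ terms are uniform over such pairs.

\emph{Interference analysis}: Let $(S,D)$ be protected and $A=S\cup D$. Set $W_{A}=0$, and let $r_{A}$ be the rank of the linear map from the other messages and the fresh symbols to the packets received by $A$. Let $\mathcal{E}$ be the event that all these packets are zero when the other messages and fresh symbols are uniform. Given the coefficients, $\mathcal{E}$ has probability $q^{-r_{A}}$. We bound its probability over the coefficients as well.

Let $\cD_{i}$ consist of $\emptyset$ and all subsets of labels of the nonzero items that exist before slot $i$. These families increase with $i$. On $\mathcal{E}$, they are down-sets on $[K]\setminus A$ by (P). If $T_{i}\in\cD_{i}$, then $X_{i}$ is uniform given the past. Call slot $i$ \emph{crossing} if $T_{i}\in\cD_{i}$ and $T_{i}\cup G_{i}\notin\cD_{i}$. In a crossing slot, either $X_{i}=0$ or $\cD_{i+1}\neq\cD_{i}$.

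A trajectory $(\cD_{1},\ldots,\cD_{N+1})$ is determined by the time at which each set enters it. So there are at most $(N+2)^{2^{K}}$ trajectories, each with at most $2^{K}$ changes. Fix one that consists of down-sets on $[K]\setminus A$. Its crossing slots are then fixed, and by typicality their number is at least
\[
\sum_{i=1}^{N}\sum_{T\in\cD_{i}}x_{T}\,e_{\cD_{i}}(T)-o(N).
\]
To follow the trajectory, we need $X_{i}=0$ in all but at most $2^{K}$ crossing slots, which has conditional probability $1/q$ each time. We also need $W_{k}=0$ for every $k\notin A$ with $\{k\}\notin\cD_{1}$, which has probability $q^{-n_{k}}$. Since $\cD_{1}\subseteq\cD_{i}$, applying (\ref{I2}) to each $\cD_{i}$ and summing over trajectories gives
\[
\mathbb{E}\,q^{-r_{A}}=Pr\{\mathcal{E}\}\leq q^{-N(f(S)a_{x}(S)-K\epsilon)+o(N)}.
\]
By Markov's inequality, with probability tending to one,
\begin{equation}\label{rank}
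r_{A}\geq N\big(f(S)a_{x}(S)-(K+1)\epsilon\big).
\end{equation}

\emph{Decoding procedure}: Receiver $k$ solves its linear equations for $W_{k}$. It can fail only if some assignment of the messages and fresh symbols has $W_{k}=w\neq0$ while all its received packets are zero. Fix $w\neq0$, and give a \emph{trial value} to each item whose label contains $k$:
\begin{itemize}
\item the symbols of $W_{k}$ have the values in $w$;
\item $X_{i}$ has value $0$ if $k\in G_{i}\setminus T_{i}$;
\item $X_{i}$ is the prescribed combination of earlier trial values if $k\in T_{i}$.
\end{itemize}
Trial values depend on $w$ but not on the rest of the assignment. If an assignment causing failure has $W_{k}=w$, then by induction its values on these items equal the trial values. In particular, the trial value of $X_{i}$ is zero whenever $k\in T_{i}\cap G_{i}$. Call this last event $\mathcal{E}_{w}$.

Now let $\cD_{i}$ consist of the sets $T\subseteq[K]\setminus\{k\}$ such that, before slot $i$, some item with nonzero trial value has a label containing $T\cup\{k\}$. It is a down-set because $w\neq0$. Call slot $i$ crossing if $T_{i}=T\cup\{k\}$ for some $T\in\cD_{i}$ with $T\cup G_{i}\notin\cD_{i}$. In such a slot the trial value of $X_{i}$ is uniform given the past. If it is nonzero, then either $k\in G_{i}$, which $\mathcal{E}_{w}$ excludes, or $\cD_{i+1}\neq\cD_{i}$. Counting trajectories as above and using (\ref{I1}), we get $Pr\{\mathcal{E}_{w}\}\leq q^{-NR_{k}+o(N)}$. A union bound over the $q^{n_{k}}-1$ values of $w$ shows that the failure probability tends to zero.

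\emph{Completion of the proof}: We can therefore fix $T^{N}$ and the coefficients so that, with probability tending to one over $G^{N}$, the pair $(T^{N},G^{N})$ is typical, all receivers decode, and (\ref{rank}) holds for all protected pairs. For this code, $NB_{N}(A)$ is the expectation of $r_{A}$ over $G^{N}$. By (\ref{upper}) and (\ref{rank}),
\[
B_{N}(A)\geq f(S)a_{x}(S)-(K+1)\epsilon-o(1)\geq B_{N}(S)-(K+1)\epsilon-o(1).
\]
Since $\epsilon$ is arbitrary, (\ref{balance}) and Lemma \ref{Lkey} prove Theorem \ref{Tin}.

\section{Proofs of Theorems \ref{T3}, \ref{Tsym} and \ref{Tfree}}\label{secV}

\subsection{Proof of Theorem \ref{T3}}\label{secV-A}

In this subsection $(i,j,k)$ is always an ordering of $\{1,2,3\}$. Write $F=f_{123}$ and $F_{k}=f_{ij}=F-p_{k}$. Submodularity gives $F\leq F_{j}+F_{k}-f_{i}$, and hence
\begin{equation}\label{logsub}
F_{j}F_{k}-f_{i}F\geq(F_{j}-f_{i})(F_{k}-f_{i})\geq0.
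\end{equation}

\emph{Converse}: Take $a$ from Theorem \ref{Tout} and let $B_{i}=f_{i}a(\{i\})$. By (\ref{O2}), $F_{k}a(\{i,j\})\geq B_{i}$ and $Fa([3])\geq B_{i}$. Together with (\ref{O1}), these give
\[
\frac{B_{i}}{f_{i}}\geq\frac{R_{j}+B_{i}}{F_{k}},\qquad
\frac{B_{i}}{f_{i}}\geq\frac{R_{j}}{F_{k}}+\frac{R_{k}+B_{i}}{F}.
\]
That is, $B_{i}\geq\beta_{ij}$ and $B_{i}\geq\beta'_{ij}$. Therefore $Fa([3])\geq\beta$, and $a(\{i,j\})$ is at least the maximum in (\ref{C3}). Finally, (\ref{O1}) gives $1\geq a(\emptyset)\geq R_{i}/f_{i}+R_{j}/F_{k}+a(\{i,j\})$.

\emph{Achievability}: Assume (\ref{C3}). We construct $x$ and then verify the conditions of Theorem \ref{Tin}.

\emph{Step 1: the schedule.} Put $\rho_{k}=R_{k}F_{k}/p_{k}$, and number the receivers so that $\rho_{1}$ is the largest. Define
\begin{align*}
\mu_{k}&=\frac{\max\{\beta_{ij},\beta_{ji}\}}{F_{k}},&
\tau&=\max\Big\{\frac{\beta}{F},\ \min_{k\in\{2,3\}}\Big(\mu_{k}-\frac{R_{k}}{F}\Big)\Big\},\\
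b_{k}&=\max\Big\{\mu_{k},\ \tau+\frac{R_{k}}{F}\Big\},&
a_{i}&=\max\Big\{b_{k}+\frac{R_{j}}{F_{k}},\ b_{j}+\frac{R_{k}}{F_{j}}\Big\}.
\end{align*}
Let
\[
x_{\emptyset}=\tau,\qquad x_{\{k\}}=b_{k}-\tau,\qquad x_{\{j,k\}}=a_{i}-b_{j}-b_{k}+\tau,
\]
and choose $x_{[3]}$ so that the total is $1$. Then $a_{x}([3])=\tau$, $a_{x}(\{i,j\})=b_{k}$ and $a_{x}(\{i\})=a_{i}$.

Call $k$ \emph{extended} if $b_{k}>\tau+R_{k}/F$. In that case
\begin{equation}\label{ext}
F_{k}b_{k}=F_{k}\mu_{k}\leq\beta\leq F\tau,
\end{equation}
so $R_{k}<F\mu_{k}-F\tau\leq p_{k}\mu_{k}$, that is, $\rho_{k}<\max\{\beta_{ij},\beta_{ji}\}$. Moreover $\beta_{ij}\leq\rho_{j}$, because $f_{i}\leq F_{j}$ and $f_{ij}-f_{i}\geq p_{j}$. Hence Receiver $1$ is not extended. By the choice of $\tau$, at most one of Receivers $2$ and $3$ is extended. Also
\begin{equation}\label{b23}
b_{k}=\max\Big\{\mu_{k},\frac{\beta+R_{k}}{F}\Big\},\qquad k=2,3.
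\end{equation}
This is immediate if $\tau=\beta/F$, and otherwise both sides equal $\mu_{k}$.

\emph{Step 2: $x\geq0$ and (\ref{O1}).} For $\{j,k\}=\{2,3\}$, since $b_{1}=\tau+R_{1}/F$,
\[
\Big(b_{k}+\frac{R_{1}}{F_{k}}\Big)-\Big(b_{1}+\frac{R_{k}}{F_{1}}\Big)
\geq\frac{R_{1}p_{k}}{FF_{k}}-\frac{R_{k}p_{1}}{FF_{1}}
=\frac{p_{1}p_{k}}{FF_{1}F_{k}}(\rho_{1}-\rho_{k})\geq0.
\]
Thus $a_{j}=b_{k}+R_{1}/F_{k}$. All three $a_{i}$ are therefore determined by $b_{2}$ and $b_{3}$, and (\ref{C3}) with (\ref{b23}) gives $a_{i}+R_{i}/f_{i}\leq1$. This is (\ref{O1}) for $S=\emptyset$. The other cases of (\ref{O1}) hold by the definitions of $b_{k}$ and $a_{i}$.

Clearly $x_{\emptyset}\geq0$ and $x_{\{j\}}\geq R_{j}/F$. Every pair contains a receiver $j$ that is not extended, and then $x_{\{j,k\}}\geq R_{j}/F_{k}-R_{j}/F\geq0$. We have $x_{\{1\}}=R_{1}/F$ and $x_{\{1,k\}}=R_{1}/F_{k}-R_{1}/F$. By (\ref{cT}),
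\[
x_{[3]}=1-a_{1}-x_{\{1\}}-x_{\{1,2\}}-x_{\{1,3\}}
\geq R_{1}\Big(\frac{1}{f_{1}}-\frac{1}{F_{2}}-\frac{1}{F_{3}}+\frac{1}{F}\Big)=R_{1}c_{\{2,3\}}\geq0.
\]

\emph{Step 3: condition (\ref{I2}).} Let $B_{i}=f_{i}a_{i}$. Since $F_{j}b_{j}\geq\beta_{ik}$, we have for every ordering
\begin{equation}\label{Blow}
B_{i}\geq f_{i}\,\frac{\beta_{ik}+R_{k}}{F_{j}}=\beta_{ik}.
\end{equation}
For a given $i$, first name $j$ and $k$ so that $a_{i}=b_{k}+R_{j}/F_{k}$. The inequality $F_{k}b_{k}\geq\beta_{ij}$ then rearranges to
\begin{equation}\label{Bk}
B_{i}\leq F_{k}b_{k}.
\end{equation}
If $k$ is extended, (\ref{ext}) gives $B_{i}\leq F\tau$. If it is not, then $a_{i}=\tau+R_{k}/F+R_{j}/F_{k}$, and $F\tau\geq\beta'_{ij}$ rearranges to the same inequality. So
\begin{equation}\label{Btau}
B_{i}\leq F\tau,\qquad i=1,2,3.
\end{equation}

Next we claim that, for every ordering,
\begin{equation}\label{star}
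F\tau+F_{k}(a_{i}-b_{k})\geq\frac{F}{F_{j}}B_{i}.
\end{equation}
If $k$ is extended, the left side is at least $F_{k}B_{i}/f_{i}$ by (\ref{ext}), and (\ref{logsub}) applies. Otherwise the left side equals $p_{k}\tau+F_{k}(B_{i}/f_{i}-R_{k}/F)$. Here $\tau\geq B_{i}/F$ by (\ref{Btau}), and $R_{k}\leq B_{i}(F_{j}-f_{i})/f_{i}$ by (\ref{Blow}). So the left side is at least
\[
\frac{p_{k}B_{i}}{F}+\frac{F_{k}B_{i}(p_{j}+f_{i})}{Ff_{i}}
=B_{i}\Big(1+\frac{p_{j}F_{k}}{Ff_{i}}\Big)
\geq B_{i}\Big(1+\frac{p_{j}}{F_{j}}\Big)=\frac{F}{F_{j}}B_{i},
\]
again by (\ref{logsub}). This proves (\ref{star}).

For the ordering with $a_{i}=b_{k}+R_{j}/F_{k}$, the left side of (\ref{star}) is $F\tau+R_{j}\leq Fb_{j}$, so $B_{i}\leq F_{j}b_{j}$. Together with (\ref{Bk}) and (\ref{Btau}), this gives (\ref{O2}). By Remark \ref{Rprin}, the only other case of (\ref{I2}) has $A=\{i,j\}$ and $\cD=\{\emptyset\}$. It reads $R_{k}+F\tau\geq B_{i}$, and follows from (\ref{Btau}).

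\emph{Step 4: condition (\ref{I1}).} For Receiver $j$, Step 2 and Remark \ref{Rprin} cover every down-set except $\cD=\{\emptyset,\{i\},\{k\}\}$. For this one, $e_{\cD}(\{k\})=F_{k}$, $e_{\cD}(\{i\})=F_{i}$ and $e_{\cD}(\emptyset)=F_{i}+F_{k}-F$. So we must show
\begin{equation}\label{extra}
F_{k}(a_{i}-b_{k})+F_{i}(a_{k}-b_{i})-F(b_{j}-\tau)\geq R_{j}.
\end{equation}
Each of the first two terms is at least $R_{j}$. If $j$ is not extended, then $F(b_{j}-\tau)=R_{j}$ and (\ref{extra}) follows. If $j$ is extended, name $i$ and $k$ so that $F_{j}b_{j}=\beta_{ik}$. Then (\ref{Blow}) and (\ref{star}) give $F_{k}(a_{i}-b_{k})\geq F(b_{j}-\tau)$, and (\ref{extra}) follows again. Theorem \ref{Tin} completes the proof.

\subsection{Proof of Theorem \ref{Tsym}}\label{secV-B}

\emph{Converse}: Applying (\ref{O1}) along $\emptyset,[1],\ldots,[m]$ gives
\begin{equation}\label{head}
a([m])\leq1-\sum_{j=1}^{m}\frac{R_{j}}{\phi_{j}}.
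\end{equation}
For $m=K$ this implies (\ref{Sa}). For $t<m\leq t+\ell$, let $S^{*}=\{m-t+1,\ldots,m\}$. Adding the receivers $1,\ldots,m-t$ to $S^{*}$ in this order gives
\begin{equation}\label{mid}
a(S^{*})\geq a([m])+\sum_{j=1}^{m-t}\frac{R_{j}}{\phi_{t+j}}.
\end{equation}
By (\ref{O2}), $\phi_{m}a([m])\geq\phi_{t}a(S^{*})$. Combining this with (\ref{head}) and (\ref{mid}) yields (\ref{Sb}).

\emph{Achievability}: Assume (\ref{Sa}) and (\ref{Sb}). Let
\[
x_{\emptyset}=\tau=1-\sum_{j=1}^{K}\frac{R_{j}}{\phi_{j}},\qquad
x_{T}=R_{k}\,c_{T\setminus\{k\}}\ \text{ for $T\neq\emptyset$ and }k=\min T.
\]
Grouping the sets $T$ by their least element and using (\ref{cT}), we get
\begin{equation}\label{asym}
a_{x}(S)=\tau+\sum_{k\notin S}\frac{R_{k}}{f(S\cup[k])}.
\end{equation}
In particular $a_{x}(\emptyset)=1$, so $x$ is a distribution. By symmetry, $c_{T}$ depends only on $|T|$. Since the rates are ordered, $x_{T\cup\{k\}}\geq R_{k}c_{T}$ for all $k\notin T$. The second identity in (\ref{cT}) then gives (\ref{I1}).

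For (\ref{I2}), we first show that its left side is at least $f(A)a_{x}(A)$. The set $T=\emptyset$ contributes at least $\tau f(A)$. By (\ref{asym}), it is enough to prove for each $k\notin A$, with $Q=A\cup[k]$, that
\begin{equation}\label{onek}
\mathbf{1}\{\{k\}\notin\cD\}+\sum_{T:\,T\cap Q=\emptyset,\ T\cup\{k\}\in\cD}c_{T}\,e_{\cD}(T\cup\{k\})\geq\frac{f(A)}{f(Q)}.
\end{equation}
This is clear if $\{k\}\notin\cD$. Otherwise use the sequence of Lemma \ref{Lchain}, and let $\sigma$ be the first $n$ for which $G_{n}$ meets $Q$. The sum in (\ref{onek}) is the probability that $U_{n}\cup\{k\}$ leaves $\cD$ no later than step $\sigma$. This certainly happens if $G_{\sigma}$ meets $A$, an event of probability $f(A)/f(Q)$. So (\ref{onek}) holds.

It remains to show $\phi_{t}a_{x}(S)\leq\phi_{m}a_{x}(A)$ whenever $S\subset A$, $|S|=t$ and $|A|=m\leq t+\ell$. Put
\[
\Phi(u)=\sum_{j=1}^{u}\frac{1}{\phi_{j}},\qquad\lambda_{r}=R_{r}-R_{r+1}\geq0,\qquad R_{K+1}=0.
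\]
Then (\ref{asym}) reads $a_{x}(S)=\tau+\sum_{r}\lambda_{r}\big(\Phi(|S\cup[r]|)-\Phi(|S|)\big)$. Up to a term that does not depend on the choice of $S$ and $A$, the difference $\phi_{t}a_{x}(S)-\phi_{m}a_{x}(A)$ equals
\[
\sum_{r=1}^{K}\lambda_{r}\big(\phi_{t}\Phi(u_{r})-\phi_{m}\Phi(v_{r})\big),\qquad u_{r}=|S\cup[r]|,\quad v_{r}=|A\cup[r]|.
\]
We have $u_{r}\leq\min\{t+r,v_{r}\}$ and $v_{r}\geq\max\{m,r\}$. Since $\phi_{t}<\phi_{m}$, the function $v\mapsto\phi_{t}\Phi(\min\{t+r,v\})-\phi_{m}\Phi(v)$ is decreasing. Each summand is therefore largest when $v_{r}=\max\{m,r\}$ and $u_{r}=\min\{t+r,v_{r}\}$. The pair $A=[m]$, $S=S^{*}$ attains these values for all $r$ simultaneously. For this pair, $a_{x}$ satisfies (\ref{head}) and (\ref{mid}) with equality, so the required inequality is exactly (\ref{Sb}). Theorem \ref{Tin} completes the proof.

\subsection{Proof of Theorem \ref{Tfree}}\label{secV-C}

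Take codes satisfying (\ref{rel}) with $\epsilon\to0$. Relations (\ref{A1}) and (\ref{A2}) of the Appendix do not use secrecy. For a protected pair and $A=S\cup D$, they give
\[
B_{N}(S)\leq f(S),\qquad B_{N}(A)\geq\frac{f(A)}{f([K])}\sum_{k\notin A}R_{k}-o(1).
\]
The second bound is obtained by adding the receivers outside $A$ one at a time. By (\ref{free}), $B_{N}(A)\geq B_{N}(S)-o(1)$. The result follows from (\ref{balance}) and Lemma \ref{Lkey}.

\section{Examples}\label{secVI}

\subsection{Independent Erasures with Equal Probabilities}

Let each receiver lose a packet independently with probability $\delta\in(0,1)$, so that $\phi_{m}=1-\delta^{m}$. The region is convex and symmetric, so the sum rate is largest at equal rates. By Theorem \ref{Tsym}, the sum capacity satisfies
\begin{equation}\label{sum}
\frac{K}{C_{\rm sum}(t,\ell)}=\max\Big\{\Phi(K),\ \max_{t<m\leq t+\ell}\Big[\Phi(m)+\frac{\phi_{t}\,(\Phi(m)-\Phi(t))}{\phi_{m}-\phi_{t}}\Big]\Big\}.
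\end{equation}
Without secrecy the right side is $\Phi(K)$. For $\ell=1$, the bracket equals $\Phi(t)+1/(\delta^{t}(1-\delta))$. Hence individual secrecy costs no sum rate if and only if
\[
\sum_{j=t+1}^{K}\frac{1}{1-\delta^{j}}\geq\frac{1}{\delta^{t}(1-\delta)}.
\]
This holds whenever $K\geq t+1/(\delta^{t}(1-\delta))$.

For joint secrecy with fixed $t$, we have $\Phi(m)=m+O(1)$, and the bracket is $m/\delta^{t}+O(1)$. Therefore $C_{\rm sum}(t,K-t)\to\delta^{t}$ as $K\to\infty$. Table \ref{tab} compares the requirements for $\delta=1/2$.

\begin{table}[htb]
\centering
\caption{Sum capacity with feedback for $\delta=1/2$, in packets per slot}\label{tab}
\begin{tabular}{l|cccccc}
\hline
$K$&2&3&4&5&10&$\infty$\\
\hline
No secrecy \cite{Wang,GGT}&0.600&0.670&0.722&0.760&0.862&1\\
Individual secrecy, $t=1$&0.333&0.500&0.667&0.760&0.862&1\\
Joint secrecy, $t=1$&0.333&0.386&0.417&0.436&0.471&0.5\\
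Full collusion, $t=K-1$ \cite{CPFD}&0.333&0.265&0.195&0.133&0.010&0\\
\hline
\end{tabular}
\end{table}

\subsection{Many Receivers with Unequal Probabilities}

Let the erasures be independent with probabilities in $[\delta_{-},\delta_{+}]\subset(0,1)$, and fix $t$ and $\ell$. Every protected pair has $f(S\cup D)-f(S)\geq\gamma$, where $\gamma=\delta_{-}^{t}(1-\delta_{+})$. So (\ref{free}) holds whenever the $K-t-\ell$ smallest rates sum to at least $1-\gamma$.

Let $R^{*}$ be the largest rate such that $(R^{*},\ldots,R^{*})$ is achievable without secrecy. By discarding packets according to a public pattern, the parties can simulate the symmetric channel with erasure probability $\delta_{+}$. Hence $R^{*}\geq1/(K+O(1))$. By Theorem \ref{Tfree}, $(R^{*},\ldots,R^{*})\in\Cs(t,\ell)$ for all $K$ above a threshold that depends only on $\delta_{-}$, $\delta_{+}$, $t$ and $\ell$.

\subsection{Three Receivers with Unequal Probabilities}

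This example shows that the extended receivers of Section \ref{secV-A} are needed. Take independent erasures with probabilities $(1/2,1/2,1/4)$, and let $R=(7/62,\,7/186,\,0)$. Then
\[
f_{1}=f_{2}=\tfrac12,\quad f_{3}=f_{12}=\tfrac34,\quad f_{13}=f_{23}=\tfrac78,\quad f_{123}=\tfrac{15}{16},\quad\beta=\beta_{31}=6R_{1}.
\]
All inequalities (\ref{C3}) hold, with equality for the ordering $(1,3,2)$. So $R$ is on the boundary of $\Cs(1,2)$. Every solution of (\ref{O1}) and (\ref{O2}) satisfies
\[
a(\{1,3\})\geq\frac{\beta_{31}}{f_{13}}=1-2R_{1},\qquad a([3])\leq1-2R_{1}-\tfrac43R_{2}.
\]
Hence every schedule achieving $R$ in Theorem \ref{Tin} has $x_{\{2\}}\geq\frac43R_{2}$. Without secrecy, Receiver $2$ need be served alone only for a fraction $R_{2}/f_{123}=\frac{16}{15}R_{2}$ of the slots. The additional slots create interference at Receivers $1$ and $3$, from which part of the key protecting $W_{1}$ is extracted.

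\section{Conclusion}\label{secVII}

For broadcast erasure channels with feedback, public erasure patterns and condition (\ref{nondeg}), we determined the secrecy capacity region in two cases: three non-colluding receivers under joint secrecy, and symmetric channels with any $K$, $t$ and $\ell$. In both cases it is optimal to run a cooperative feedback code and to hash each receiver's entire output into its next key. Under individual secrecy with enough receivers, the ordinary traffic supplies all the key needed at the sum-capacity point. We have not determined the whole region for asymmetric channels with four or more receivers, or for three asymmetric receivers under individual secrecy. For these cases, Theorems \ref{Tin}, \ref{Tout} and \ref{Tfree} give bounds.

\appendices
\section{Proof of Theorem \ref{Tout}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Take codes satisfying (\ref{rel}) and (\ref{sec}) with $\epsilon\to0$. Define
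\[
a_{N}(S)=\frac{1}{N}\sum_{i=1}^{N}H(X_{i}|W_{S},V_{S}^{i-1},G^{i-1})\in[0,1].
\]
The sets $G_{i},\ldots,G_{N}$ are independent of $(W_{[K]},X^{i},G^{i-1})$. Moreover, $V_{S,i}$ reveals $X_{i}$ if $G_{i}$ meets $S$ and is constant otherwise. For all $Q\subseteq[K]$ and nonempty $S$, the chain rule therefore gives
\[
H(V_{S}^{N}|W_{Q},G^{N})=f(S)\sum_{i=1}^{N}H(X_{i}|W_{Q},V_{S}^{i-1},G^{i-1}).
\]
In particular,
\begin{equation}\label{A1}
B_{N}(S)=f(S)\,a_{N}(S).
\end{equation}

Let $S$ be any subset, let $k\notin S$, and put $S'=S\cup\{k\}$. Then
\begin{align}
f(S')\,a_{N}(S)&\stackrel{(a)}{\geq}\frac{f(S')}{N}\sum_{i=1}^{N}H(X_{i}|W_{S},V_{S'}^{i-1},G^{i-1})=\frac{1}{N}H(V_{S'}^{N}|W_{S},G^{N})\nonumber\\
&=B_{N}(S')+\frac{1}{N}I(W_{k};V_{S'}^{N}|W_{S},G^{N})\nonumber\\
&\stackrel{(b)}{\geq}f(S')\,a_{N}(S')+R_{k}-o(1).\label{A2}
\end{align}
Here (a) holds because conditioning reduces entropy. Step (b) uses (\ref{A1}), Fano's inequality and the independence of $W_{k}$ from $(W_{S},G^{N})$.

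Now let $(S,D)$ be protected and $A=S\cup D$. Then
\begin{align}
NB_{N}(S)&=H(V_{S}^{N}|W_{A},G^{N})+I(W_{D};V_{S}^{N}|W_{S},G^{N})\nonumber\\
&\leq NB_{N}(A)+I(W_{D};Y_{S}^{N})+H(W_{S}|Y_{S}^{N})\nonumber\\
&\stackrel{(c)}{\leq}N\big(B_{N}(A)+o(1)\big),\label{A3}
\end{align}
where (c) follows from (\ref{sec}) and Fano's inequality. The vectors $a_{N}$ lie in a compact cube. By (\ref{A1})--(\ref{A3}), any limit point satisfies (\ref{O1}) and (\ref{O2}). This proves Theorem \ref{Tout}.

\end{document}
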